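\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}
\newcommand{\br}{{\bf r}}
\newcommand{\ba}{{\bf a}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact convergence orders of the randomized FEAST algorithm for regular matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized FEAST algorithm of Yin applies a rational filter repeatedly to $t$ random vectors and extracts eigenpairs with a random left subspace. The original analysis gives upper bounds that concern the exact eigenpairs rather than the computed ones. Recent results on the computed pairs require a simple eigenvalue and a Gaussian left subspace. In this work, we prove matching upper and lower bounds for the errors of the Ritz values, the errors of the Ritz vectors and the residuals, with no restriction on the sizes of the Jordan blocks. It turns out that each Jordan block has its own order of convergence: the $i$th largest block is governed by the $(t+i)$th singular value of the iterated filter. We assume exact arithmetic, a regular pencil, a filter with at least $t$ nonzero eigenvalues, independent random entries without atoms, and a target eigenvalue that is not a zero of the filter and has geometric multiplicity at most $t$. The bounds hold with high probability at each sufficiently late iteration, up to constants that depend on the problem but not on the iteration. For bounded densities with a finite moment and a filter that separates the wanted eigenvalues, we also determine the number of iterations up to an additive term that is bounded in probability.
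\end{abstract}

\section{Introduction}
Many computations in stability analysis and model reduction call for those eigenvalues of
\begin{equation}\label{eq:gep}
A\bx=\lambda B\bx,\qquad A,B\in\mathbb{C}^{n\times n},
\end{equation}
that lie inside a given contour $\Gamma$. The FEAST algorithm of Polizzi \cite{Pol} finds them by subspace iteration with a matrix $F$, obtained by applying a quadrature rule to the spectral projector. It was designed for Hermitian problems. Non-Hermitian variants were given by Kestyn, Polizzi and Tang \cite{KPT} and by Yin, Chan and Yeung \cite{YCY}. Yin \cite{Yin} then proposed the variant studied here, called RFEAST, in which the left subspace is spanned by a random matrix.

Let $t$ be the number of starting vectors, let $f$ be the scalar filter, and let $\phi_1\ge\phi_2\ge\cdots$ be the moduli of the eigenvalues of $F$. Theorem 4.1 of \cite{Yin} shows that the random extraction is exact when the contour integral is exact. For a quadrature rule, Theorem 4.2 of \cite{Yin} bounds the distance from a wanted eigenvector to the $k$th search subspace by a multiple of $(\phi_t/|f(\lambda)|)^k$, provided that the eigenvalues outside $\Gamma$ are simple. Theorem 4.3 deduces a bound for the residual of the exact eigenpair in the projected problem. These two theorems do not show that the computed pairs converge.

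More is known from other sources. Upper error bounds for filtered subspace iteration were obtained by Tang and Polizzi \cite{TP} in the Hermitian case and by Imakura, Du and Sakurai \cite{IDS1,IDS2}; the analysis in \cite{IDS2} admits Jordan blocks and infinite eigenvalues. Zhao \cite{Zhao} gives entrywise asymptotics, in an eigenvector basis, for subspace iteration with the usual Rayleigh--Ritz step. Kressner {\it et al.} \cite{KLRSS} prove local linear convergence of nonlinear FEAST for simple eigenvalues. The closest work on the extraction step is that of Shao \cite{Shao}. For a simple eigenvalue and a complex Gaussian left subspace, it shows that with high probability some Ritz pair has an error of at most the order of the angle between the eigenvector and the search subspace. Zhou and Tisseur \cite{ZT} find the distribution of the first-order change of a simple Ritz value under real or complex Gaussian sketching.

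In this work, we determine the exact orders of convergence of the computed pairs. Let the pencil be regular with $\phi_t>0$, and let the random entries be independent and without atoms. Let $\lambda$ have Jordan blocks of sizes $d_1\ge\cdots\ge d_g$, where $g\le t$ and $f(\lambda)\ne0$. Theorem \ref{thm:main} shows that, whenever $\phi_{t+i}<|f(\lambda)|$, the $i$th block produces $d_i$ Ritz pairs $(\theta,\bx)$ for which the four quantities
\[
|\theta-\lambda|^{d_i},\qquad \dist(\bx,\ker(\lambda B-A))^{d_i},\qquad
\|A\bx-\theta B\bx\|,\qquad \frac{\sigma_{t+i}(F^k)}{|f(\lambda)|^k}
\]
agree, for large $k$ and with high probability, up to factors independent of $k$. No other Ritz value is exponentially close to $\lambda$. The theorem goes beyond the results above in three respects.
\begin{enumerate}
\item It treats every Ritz pair at a multiple or defective eigenvalue, and it shows that the blocks of one eigenvalue can converge at different rates.
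\item Its orders are exact, including the powers of $k$.
\item It covers all real and complex distributions without atoms. It also needs no gap between $\phi_t$ and $\phi_{t+1}$, so the search subspaces need not converge.
\end{enumerate}
Our constants are not explicit and may depend on $n$. For a simple eigenvalue and a complex Gaussian left subspace, we do not improve the explicit constants of \cite{Shao}.

The proof uses the Newton polygon, a standard tool in Lidskii's perturbation theory \cite{MBO} and in its extension to entries of different orders by Akian, Bapat and Gaubert \cite{ABG}. Fractional rates at defective eigenvalues are familiar from that theory and from Sidi's analysis of methods based on the power iterates of one vector \cite{Sidi}. So is the benefit of averaging a cluster. Here the powers $F^k$ may oscillate and the left subspace may change at every step, so there is no fixed leading term to expand around. We instead compare the projected determinant with a compound matrix, uniformly in $k$.

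Section 2 reviews RFEAST and states our assumptions. Section 3 contains three lemmas. The convergence analysis, including the number of iterations, is in Section 4. Section 5 gives an example and a comparison with the two-sided FEAST algorithm.

Throughout, $\|\cdot\|$ is the 2-norm, $X^*$ is the conjugate transpose, and $\sigma_j(X)$ is the $j$th largest singular value, taken to be zero if $j$ exceeds the order of $X$. The compound matrix $\wedge^tX$ consists of the $t\times t$ minors of $X$. It satisfies $\wedge^t(XZ)=(\wedge^tX)(\wedge^tZ)$ and $\|\wedge^tX\|=\sigma_1(X)\cdots\sigma_t(X)$. For an index set $\cI$, the matrix $X_{\cI}$ consists of the rows of $X$ with indices in $\cI$. We write $a\simeq_Cb$ for $C^{-1}b\le a\le Cb$.

\section{The randomized FEAST algorithm}
Let $z_j$ and $w_j$ be the nodes and weights of a quadrature rule on $\Gamma$, with the factor $1/(2\pi\sqrt{-1})$ absorbed in the weights. Define
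\[
f(z)=\sum_{j=1}^q\frac{w_j}{z_j-z},\qquad F=\sum_{j=1}^qw_j(z_jB-A)^{-1}B .
\]
Let $s$ be the number of eigenvalues inside $\Gamma$, counted with multiplicity. Without a cap on the number of iterations, the method of \cite{Yin} reads as follows.

\begin{algorithm}\label{alg}
Input $A$, $B$, a random $n\times t$ matrix $Y$, the contour $\Gamma$ and a tolerance $\epsilon$. A pair $(\theta,\bx)$ is accepted if
\begin{equation}\label{eq:test}
\theta\ \mbox{is inside}\ \Gamma\quad\mbox{and}\quad
{\rm res}(\theta,\bx):=\frac{\|A\bx-\theta B\bx\|}{\|A\bx\|+\|B\bx\|}<\epsilon .
\end{equation}
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>1.\>Set $U_0=Y$. For $k=1,2,\ldots$\\
\>2.\>\>Compute an orthonormal basis $U_k$ of ${\rm span}\{FU_{k-1}\}$.\\
\>3.\>\>Draw a random $n\times t$ matrix $R_k$.\\
\>4.\>\>Solve $R_k^*AU_k\by=\theta R_k^*BU_k\by$ to obtain $t$ pairs $(\theta,U_k\by)$.\\
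\>5.\>\>If at least $s$ pairs satisfy (\ref{eq:test}), return them and stop.\\
\>6.\>End.
\end{tabbing}

The search subspace at step $k$ is $\cU_k={\rm span}\{F^kY\}$. The {\em Ritz values} are the zeros of $\det(R_k^*(zB-A)F^kY)$, always counted with multiplicity. A {\em Ritz pair} $(\theta,\bx)$ consists of a Ritz value and any unit vector $\bx\in\cU_k$ with $R_k^*(\theta B-A)\bx=0$.

\begin{theorem}[Weierstrass form \cite{Gan}]\label{thm:W}
If $\det(zB-A)\not\equiv0$, then there are nonsingular matrices $S$ and $T$ such that $T(zB-A)S={\rm diag}(zI-J,\,zN_\infty-I)$, where $J$ is in Jordan form and $N_\infty$ is nilpotent.
\end{theorem}

It follows that
\begin{equation}\label{eq:Fform}
S^{-1}FS={\rm diag}\Big(f(J),\ \sum_jw_j(z_jN_\infty-I)^{-1}N_\infty\Big),
\end{equation}
and the second block is nilpotent. To each Jordan block {\em of $F$}, with eigenvalue $\mu$ and size $d$, we attach the $d$ pairs
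\[
(|\mu|,d-1),\ (|\mu|,d-3),\ \ldots,\ (|\mu|,1-d).
\]
We list all these pairs in decreasing lexicographic order as $(\phi_1,\kappa_1),\ldots,(\phi_n,\kappa_n)$, and put $\phi_j=\kappa_j=0$ for $j>n$.

We work in exact arithmetic under the following two assumptions.
\begin{itemize}
\item[(A1)] The pencil is regular, no node $z_j$ is an eigenvalue, and $\phi_t>0$.
\item[(A2)] For each $k$, the $2nt$ entries of $Y$ and $R_k$ are independent. The entries of $Y$ have a common distribution, and so do those of all the $R_k$. Neither distribution has an atom.
\end{itemize}
If $\phi_t=0$, then $F^kY$ eventually loses rank. If a distribution has an atom and $t\ge2$, then two columns coincide with positive probability and the projected pencil is singular. The matrices $R_k$ may be independent of each other or all equal. Some statements also use the following assumption, which holds for uniform and Gaussian entries.
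\begin{itemize}
\item[(A3)] Each of the two distributions has a bounded density, on $\mathbb{R}$ or on $\mathbb{C}$, and a finite absolute moment of some positive order.
\end{itemize}

\section{Three auxiliary lemmas}
The lemmas in this section are elementary, and we claim no novelty for them. The first refines Yamamoto's theorem \cite{Yam} on the limit of $\sigma_j(F^k)^{1/k}$. It applies to any square matrix in place of $F$.

\begin{lemma}\label{lem:pow}
There is a constant $C$ such that $\sigma_j(F^k)\simeq_Ck^{\kappa_j}\phi_j^k$ for all $j$ and all large $k$.
\end{lemma}
\begin{proof}
A fixed similarity changes singular values by bounded factors, so it suffices to treat one Jordan block, with size $d$ and eigenvalue $\mu$. The case $\mu=0$ is trivial. Otherwise the block is similar to $\mu$ times the $(d-1)$th symmetric power of $Z=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. The singular values of $Z^k$ are $\sigma$ and $1/\sigma$, with $k\le\sigma\le k+1$. Symmetric powers are multiplicative and preserve unitarity. Hence the symmetric power of $Z^k$ has the singular values $\sigma^{d-1},\sigma^{d-3},\ldots,\sigma^{1-d}$.
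\end{proof}

The second lemma is a quantitative form of the nonsingularity lemma used in \cite{Yin,YCY}. What matters is that it is uniform in $\cX$.

\begin{lemma}\label{lem:rand}
Assume {\rm (A2)} and write $R=R_k$. There is a function $\omega_0(L)$, tending to $0$ as $L\to\infty$, such that for every deterministic matrix $\cX$ of order $\binom nt$,
\[
|(\wedge^tR^*)\,\cX\,(\wedge^tY)|\simeq_L\|\cX\|,\qquad \|R\|\le L,\qquad\|Y\|\le L
\]
with probability at least $1-\omega_0(L)$. The function depends only on $n$, $t$ and the two distributions. Under {\rm (A3)}, $\omega_0(L)=O(L^{-\alpha})$ for some $\alpha>0$.
\end{lemma}
\begin{proof}
Let $\xi_1,\ldots,\xi_\ell$, $\ell=2nt$, be the entries of $R^*$ and $Y$. For $0<h\le1/2$ put
\[
\delta(h)=\max_j\sup_{w\in\mathbb{C}}\Pr(|\xi_j-w|\le h)+\max_j\Pr(|\xi_j|\ge1/(2h)).
\]
Since there are no atoms, $\delta(h)\to0$ as $h\to0$. Under (A3) it is bounded by a multiple of a positive power of $h$.

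Suppose that $\max(|a|,|b|)=1$ and $|a\xi_j+b|<h^2$. If $|a|\ge h$, then $|\xi_j+b/a|<h$. If $|a|<h$, then $|b|=1$ and $|\xi_j|>1/(2h)$. So for all fixed $a$ and $b$,
\begin{equation}\label{eq:affine}
\Pr\big(|a\xi_j+b|<h^2\max(|a|,|b|)\big)\le\delta(h).
\end{equation}

Let $\psi(\xi_1,\ldots,\xi_\ell)$ be a polynomial of degree at most one in each variable, and let $\|\psi\|_\infty$ be the largest modulus of its coefficients. Write $\psi=a\xi_\ell+b$, where $a$ and $b$ are polynomials in the other variables. One of them has a coefficient of modulus $\|\psi\|_\infty$. Conditioning on the other variables, using (\ref{eq:affine}) and arguing by induction, we get
\[
\Pr(|\psi|<h^{2\ell}\|\psi\|_\infty)\le\ell\delta(h).
\]
Outside another event of probability at most $\ell\delta(h)$, all $|\xi_j|$ are below $1/(2h)$, and then $|\psi|\le h^{-\ell}\|\psi\|_\infty$.

Now take $\psi=(\wedge^tR^*)\cX(\wedge^tY)$. Its nonzero coefficients are, up to sign, the nonzero entries of $\cX$. Hence $\|\psi\|_\infty\le\|\cX\|\le\binom nt\|\psi\|_\infty$. For large $L$, define $h$ by $L=n\binom nth^{-2\ell}$ and take $\omega_0(L)=2\ell\delta(h)$. For the other values of $L$, take $\omega_0(L)=1$.
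\end{proof}

In particular, $(\wedge^tR^*)\cX(\wedge^tY)\ne0$ almost surely if $\cX\neq0$. By (\ref{eq:Fform}) and (A1), the matrix $BF^k$ has rank at least $t$, so $\det(R_k^*BF^kY)\ne0$ almost surely. Thus, almost surely, $\dim\cU_k=t$ and there are exactly $t$ Ritz values at every step.

The third lemma is a form of the numerical Newton polygon; see Ostrowski \cite{Ost}.

\begin{lemma}\label{lem:newton}
Let $p(\zeta)=\sum_{j=0}^tp_j\zeta^j$, $p_t\ne0$, have zeros with $|\zeta_1|\le\cdots\le|\zeta_t|$. For $\tau>0$ put $\cM(\tau)=|p_t|\prod_j\max(\tau,|\zeta_j|)$. Then
\begin{equation}\label{eq:mahler}
2^{-t}\max_j|p_j|\tau^j\le\cM(\tau)\le(t+1)\max_j|p_j|\tau^j .
\end{equation}
Suppose further that $\Pi>0$, $0\le\beta_1\le\cdots\le\beta_m$, and
\[
\cM(\tau)\simeq_C\Pi\prod_{j=1}^m\max(\tau,\beta_j)\qquad\mbox{for }0<\tau\le\tau_*.
\]
Put $|\zeta_j|=\infty$ for $j>t$ and $\beta_j=\infty$ for $j>m$. Then $\min(|\zeta_j|,\tau_*)\simeq_{C^2}\min(\beta_j,\tau_*)$ for every $j$.
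\end{lemma}
\begin{proof}
The first inequality in (\ref{eq:mahler}) follows from Vieta's formulas, and the second from Jensen's formula. The logarithm of $\cM(\tau)/\prod_{j\le m}\max(\tau,\beta_j)$ is a continuous piecewise linear function of $\log\tau$, with slope $\#\{j:|\zeta_j|<\tau\}-\#\{j:\beta_j<\tau\}$. Between $\min(|\zeta_j|,\tau_*)$ and $\min(\beta_j,\tau_*)$ this slope is everywhere at least $1$ or everywhere at most $-1$. The function varies by at most $2\log C$, which gives the claim.
\end{proof}

\section{Convergence analysis}
Fix a finite eigenvalue $\lambda$ of (\ref{eq:gep}) with $f(\lambda)\neq0$. Let $d_1\ge\cdots\ge d_g$ be the sizes of its Jordan blocks in $J$, let $m=d_1+\cdots+d_g$, and let $\cE=\ker(\lambda B-A)$. We assume that $g\le t$, which is automatic if $\lambda$ is inside $\Gamma$ and $t\ge s$. Define
\begin{equation}\label{eq:eta}
\eta_i=\eta_i(k)=k^{\kappa_{t+i}}\Big(\frac{\phi_{t+i}}{|f(\lambda)|}\Big)^k,\qquad i=1,\ldots,g.
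\end{equation}
By Lemma \ref{lem:pow}, this is the order of $\sigma_{t+i}(F^k)/|f(\lambda)|^k$. We call the index $i$ {\em resolved} if $\phi_{t+i}<|f(\lambda)|$.

\subsection{A normal form near an eigenvalue}
This part is deterministic and uses only (A1). The integer $k$ is large, and the constants in $O(\cdot)$ depend only on the pencil, the quadrature rule and $t$. We write $a\approx b$ if $a=O(b)$ and $b=O(a)$.

Scaling the weights changes neither the algorithm nor $\eta_i$, so we may assume that $f(\lambda)=1$. Put $z=\lambda+\zeta$ and order the blocks in Theorem \ref{thm:W} so that
\[
T(zB-A)S={\rm diag}(\zeta I_m-N,\ M(\zeta)),\qquad S^{-1}FS={\rm diag}(G,F_2).
\]
Here $N$ is the direct sum of the nilpotent Jordan blocks of sizes $d_1,\ldots,d_g$, and $G=f(\lambda I+N)$. The pencil $M(\zeta)$ is invertible on a closed disk $|\zeta|\le\tau_0$ with $0<\tau_0<1$. The matrix $G-I$ is a polynomial in $N$ without constant term. Therefore $\det G=1$, and the binomial theorem gives
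\begin{equation}\label{eq:G}
\|G^{\pm k}\|=O(k^{d_1-1}),\qquad \|(G^k-I)\bv\|=O(k^n)\|N\bv\|\quad(\bv\in\mathbb{C}^m).
\end{equation}
Let $P$ be the orthogonal projector onto $S^{-1}\cE=\ker N\oplus\{0\}$. We study the matrix
\[
K(\zeta)=T(zB-A)F^kS={\rm diag}\big((\zeta I-N)G^k,\ M(\zeta)F_2^k\big).
\]

\begin{lemma}\label{lem:nf}
For large $k$ there are unitary matrices $W$, $V$ and numbers $u_1\ge\cdots\ge u_{n-g}\ge0$, all independent of $\zeta$, such that for $|\zeta|\le k^{-3n}$,
\begin{gather}
K(\zeta)=(I+E_1)\,W\Delta(\zeta)V^*\,(I+E_2),\qquad \|E_1\|+\|E_2\|=O(k^{2n}|\zeta|),\label{eq:nf}\\
\Delta(\zeta)={\rm diag}(\zeta^{d_1},\ldots,\zeta^{d_g},u_1,\ldots,u_{n-g}).\nonumber
\end{gather}
The first $g$ columns of $V$ span the range of $P$. The $u_j$ consist of the singular values of $M(0)F_2^k$ and of $m-g$ positive numbers whose product is $1$ and whose reciprocals are $O(k^n)$. Moreover, for $|\zeta|\le\tau_0$ and $\bx=F^kS\bv$,
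\begin{equation}\label{eq:near}
\|S^{-1}\bx-P\bv\|=O(k^{2n})\big(|\zeta|\,\|\bv\|+\|K(\zeta)\bv\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Consider one diagonal block of $(\zeta I-N)G^k$, of size $d$. It is upper triangular with diagonal entries $\zeta$. If $d=1$, it already has the required form. If $d\ge2$, moving its first column to the end gives
\begin{equation}\label{eq:schur}
\begin{bmatrix}D&\zeta{\bf e}_1\\ \zeta{\bf e}_{d-1}^*&0\end{bmatrix}
=\begin{bmatrix}I&0\\ \zeta{\bf e}_{d-1}^*D^{-1}&1\end{bmatrix}
\begin{bmatrix}D&0\\0&h\end{bmatrix}
\begin{bmatrix}I&\zeta D^{-1}{\bf e}_1\\0&1\end{bmatrix},
\end{equation}
where $D=D(\zeta)$ has order $d-1$, the ${\bf e}_j$ are coordinate vectors, and $h$ is the Schur complement. The matrix $-D(0)$ is the trailing principal submatrix of the corresponding block of $G^k$. Hence $\det D(0)=(-1)^{d-1}$, $\|D(0)^{-1}\|=O(k^n)$, and
\[
D(\zeta)=(I+O(k^{2n}|\zeta|))D(0).
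\]
In particular $D(\zeta)$ is invertible, which justifies (\ref{eq:schur}). The left side of (\ref{eq:schur}) has determinant $(-1)^{d-1}\zeta^d$, so $h=\zeta^d(1+O(k^{2n}|\zeta|))$. Thus (\ref{eq:schur}) equals ${\rm diag}(D(0),\zeta^d)$ up to left and right factors $I+O(k^{2n}|\zeta|)$. The entry $\zeta^d$ acts on the original first coordinate, which is the eigenvector of the block.

For the remaining block we have $M(\zeta)F_2^k=(I+O(|\zeta|))M(0)F_2^k$. Take singular value decompositions of $M(0)F_2^k$ and of each $D(0)$, and permute the diagonal. This gives (\ref{eq:nf}) and the statements on $V$ and the $u_j$.

For (\ref{eq:near}), put $\br=K(\zeta)\bv$, and split $\bv=(\bv_1,\bv_2)$ and $\br=(\br_1,\br_2)$ after the $m$th entry. Then $S^{-1}\bx=(G^k\bv_1,M(\zeta)^{-1}\br_2)$ and $N\bv_1=\zeta\bv_1-G^{-k}\br_1$. The distance from $\bv_1$ to $\ker N$ equals $\|N\bv_1\|$. Now (\ref{eq:near}) follows from (\ref{eq:G}).
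\end{proof}

Put $u_j=0$ for $j>n-g$, and define $\Pi$, $b_i$ and $\cK_j$ by
\[
\Pi=u_1\cdots u_{t-g},\qquad b_i=u_{t-g+i},\qquad \wedge^tK(\zeta)=\sum_{j=0}^t\cK_j\zeta^j .
\]
Let $\tau_*=\tau_0$ if all indices are resolved, and $\tau_*=k^{-3n}$ otherwise.

\begin{lemma}\label{lem:vol}
For large $k$ we have $\Pi>0$. If $i$ is resolved then $b_i\approx\eta_i$, and otherwise $b_i\ge k^{-3n}$. Moreover,
\begin{equation}\label{eq:vol}
\|\wedge^tK(\zeta)\|\approx\Pi\prod_{i=1}^g\max(|\zeta|^{d_i},b_i)\qquad\mbox{for }|\zeta|\le\tau_* .
\end{equation}
If all indices are resolved, then also
\begin{equation}\label{eq:low}
\|\cK_j\|=O(\Pi\,k^{d_1-1}b_1)\qquad\mbox{for }j<m.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu\ge m$ be the number of indices $j$ with $\phi_j\ge1$. Then $i$ is resolved exactly when $t+i>\nu$. Apply Lemma \ref{lem:pow} to $F_2$. It shows that the $\nu-m$ largest singular values of $M(0)F_2^k$ have reciprocals $O(k^n)$, and that the others have the exponentially small orders $k^{\kappa_j}\phi_j^k$, $j>\nu$. Hence
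\[
1/u_{j-g}=O(k^n)\quad(g<j\le\nu),\qquad u_{j-g}\approx k^{\kappa_j}\phi_j^k\quad(j>\nu).
\]
This proves the statements on $b_i$. Since $\phi_t>0$, it also gives $\Pi>0$.

Let $|\zeta|\le k^{-3n}$ and $a_i=|\zeta|^{d_i}$. The $a_i$ are nondecreasing in $i$ and the $b_i$ are nonincreasing. Therefore
\[
\|\wedge^t\Delta(\zeta)\|=\Pi\max_{0\le l\le g}b_1\cdots b_l\,a_{l+1}\cdots a_g=\Pi\prod_{i=1}^g\max(a_i,b_i).
\]
Together with (\ref{eq:nf}), this proves (\ref{eq:vol}) for such $\zeta$.

From now on let all indices be resolved, so that $m\le\nu\le t$. The $m-g$ numbers with product $1$ in Lemma \ref{lem:nf} are then among $u_1,\ldots,u_{t-g}$. Consequently
\begin{equation}\label{eq:Pi}
\Pi=\|\wedge^{t-m}(M(0)F_2^k)\|,\qquad b_1=\sigma_{t-m+1}(M(0)F_2^k).
\end{equation}
Put $H=(\zeta I-N)G^k$. For $k^{-3n}\le|\zeta|\le\tau_0$, the norm $\|H^{-1}\|$ is bounded by a fixed power of $k$, while $\sigma_{t-m+1}(M(\zeta)F_2^k)\approx b_1$ is exponentially small. So all singular values of $H$ are among the $t$ largest of $K(\zeta)$, and
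\[
\|\wedge^tK(\zeta)\|=|\det H|\,\|\wedge^{t-m}(M(\zeta)F_2^k)\|\approx|\zeta|^m\,\Pi.
\]
Since $b_i\le|\zeta|^{d_i}$ in this range, this completes the proof of (\ref{eq:vol}).

Finally, after a permutation, $\wedge^tK(\zeta)$ is block diagonal with the blocks
\[
\wedge^{m-l}H\otimes\wedge^{t-m+l}(M(\zeta)F_2^k),\qquad 0\le l\le\min(m,n-t).
\]
The block with $l=0$ is divisible by $\zeta^m$. Since $\det G=1$, we have $\|\wedge^{m-l}G^k\|=\|\wedge^lG^{-k}\|$. By (\ref{eq:G}) and (\ref{eq:Pi}), a block with $l\ge1$ thus has norm $O(\Pi(k^{d_1-1}b_1)^l)$ on $|\zeta|=\tau_0$. As $k^{d_1-1}b_1\le1$, Cauchy's estimate gives (\ref{eq:low}).
\end{proof}

\subsection{The exact orders of convergence}
Let $\gamma_1\ge\cdots\ge\gamma_g$ be the sines of the principal angles between $\cE$ and $\cU_k$. By the minimax principle,
\begin{equation}\label{eq:angles}
\gamma_i=\min_{\substack{\mathcal{V}\subseteq\cU_k\\ \dim\mathcal{V}=g-i+1}}\ \max_{\substack{\bx\in\mathcal{V}\\ \|\bx\|=1}}\dist(\bx,\cE).
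\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm (A1)} and {\rm (A2)}. Let $\lambda$ be a finite eigenvalue with $f(\lambda)\ne0$ and with Jordan blocks of sizes $d_1\ge\cdots\ge d_g$, where $g\le t$. Then there are constants $k_0$ and $c>0$, and a function $\omega(C)$ tending to $0$ as $C\to\infty$, with the following property. For every $k\ge k_0$ and every $C\in[1,e^{ck}]$, the statements below hold together at step $k$ with probability at least $1-\omega(C)$.
\begin{itemize}
\item[{\rm (a)}] For every resolved $i$ we have $\gamma_i\simeq_C\eta_i$.
\item[{\rm (b)}] The list of Ritz values contains disjoint groups $\Theta_i$, one for each resolved $i$, where $\Theta_i$ has $d_i$ members. Every Ritz pair $(\theta,\bx)$ with $\theta\in\Theta_i$ satisfies
\[
|\theta-\lambda|\simeq_C\eta_i^{1/d_i},\qquad
\dist(\bx,\cE)\simeq_C\eta_i^{1/d_i},\qquad
\|A\bx-\theta B\bx\|\simeq_C\eta_i .
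\]
\item[{\rm (c)}] Every other Ritz value satisfies $|\theta-\lambda|\ge C^{-1}k^{-3n}$.
\item[{\rm (d)}] If $\phi_{t+1}<|f(\lambda)|$, so that all indices are resolved, then every other Ritz value satisfies $|\theta-\lambda|\ge C^{-1}$. In this case the mean of the $m$ grouped Ritz values differs from $\lambda$ by at most $Ck^{d_1-1}\eta_1$.
\end{itemize}
If {\rm (A3)} holds as well, then $\omega(C)=O(C^{-\alpha})$ for some $\alpha>0$.
\end{theorem}
\begin{proof}
We keep the notation of Section 4.1, and put $R=R_k$, $\widetilde R^*=R^*T^{-1}$ and $\widetilde Y=S^{-1}Y$. The Ritz values are the numbers $\lambda+\zeta$, where $\zeta$ is a zero of
\[
p(\zeta)=\det(\widetilde R^*K(\zeta)\widetilde Y)=\sum_{j=0}^tp_j\zeta^j,\qquad p_j=(\wedge^t\widetilde R^*)\,\cK_j\,(\wedge^t\widetilde Y).
\]

Let $2\le L\le e^{c'k}$. We write $x\lesssim y$ if $x\le L^ay$, where the exponent $a$ depends only on the pencil, the quadrature rule and $t$. We write $x\asymp y$ if $x\lesssim y\lesssim x$. A quantity is {\em negligible} if its norm is $\lesssim e^{-a'k}$, for a constant $a'>0$ of the same kind. Only finitely many such estimates occur below. We may therefore fix $c'$ small and $k_0$ large so that each negligible quantity is less than half of each quantity $\gtrsim k^{-3n}$ with which it is compared.

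{\em Step 1: the random event.}
Let $\mathcal{D}$ consist of $\Delta(1)$ and of the $\binom nt$ diagonal projectors of rank $t$. Let $Z$ consist of the first $t$ columns of $V$. Apply Lemma \ref{lem:rand} to $(\wedge^tT^{-1})\cX(\wedge^tS^{-1})$, where $\cX$ runs through the deterministic matrices $\cK_j$, $\wedge^t(WXV^*)$ with $X\in\mathcal{D}$, and $\wedge^t(ZZ^*)$. With probability at least $1-(t+3+\binom nt)\omega_0(L)$, we obtain $\|\widetilde R\|,\|\widetilde Y\|\lesssim1$ and
\begin{align}
|p_j|&\asymp\|\cK_j\|,&&0\le j\le t,\label{eq:e1}\\
|\det(\widetilde R^*WXV^*\widetilde Y)|&\asymp\|\wedge^tX\|,&&X\in\mathcal{D},\label{eq:e2}\\
|\det(\widetilde R^*Z)\det(Z^*\widetilde Y)|&\asymp1.\label{eq:e3}
\end{align}
The rest of the proof is deterministic on this event. Since $\cK_t=\wedge^t(TBF^kS)\ne0$, the polynomial $p$ has degree $t$ and $F^kY$ has full rank.

{\em Step 2: the Ritz values.}
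By (\ref{eq:mahler}), (\ref{eq:e1}), Cauchy's estimate and (\ref{eq:vol}), we have for $0<\tau\le\tau_*$
\begin{equation}\label{eq:M}
\cM(\tau)\asymp\max_j\|\cK_j\|\tau^j\asymp\max_{|\zeta|=\tau}\|\wedge^tK(\zeta)\|
\asymp\Pi\prod_{i=1}^g\max(\tau,b_i^{1/d_i})^{d_i}.
\end{equation}
Apply Lemma \ref{lem:newton}, with the list $(\beta_j)$ in which each $b_i^{1/d_i}$ occurs $d_i$ times. The members with resolved $i$ are negligible, and the others are at least $\tau_*$. So each resolved $i$ accounts for $d_i$ zeros with $|\zeta|\asymp b_i^{1/d_i}\asymp\eta_i^{1/d_i}$, and all other zeros satisfy $|\zeta|\gtrsim\tau_*$. This defines the groups $\Theta_i$. It proves the first estimate in (b), statement (c), and the first part of (d).

Suppose that all indices are resolved. Write $p=\chi h$, where $\chi$ is the monic polynomial with the $m$ grouped zeros. Choose $\tau\gtrsim1$ that exceeds neither $\tau_0$ nor the modulus of any zero of $h$. Then $\cM(\tau)=|h(0)|\tau^m$, and (\ref{eq:M}) gives $|h(0)|\asymp\Pi$. The zeros of $h$ have moduli $\gtrsim1$, so the first $m$ Taylor coefficients of $1/h$ are $\lesssim1/\Pi$. By (\ref{eq:low}) and (\ref{eq:e1}), the coefficient of $\zeta^{m-1}$ in $\chi=p/h$ is therefore $\lesssim k^{d_1-1}b_1$. This coefficient is minus the sum of the grouped zeros, which completes (d).

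{\em Step 3: two consequences of (\ref{eq:e2}).}
Let $\zeta$ be negligible. It may depend on $R$ and $Y$. With $E_1$ and $E_2$ from (\ref{eq:nf}), put
\[
\widehat R^*=\widetilde R^*(I+E_1)W,\qquad \widehat Y=V^*(I+E_2)\widetilde Y .
\]
The compounds of these matrices differ negligibly from those of $\widetilde R^*W$ and $V^*\widetilde Y$. Hence (\ref{eq:e2}) implies
\begin{equation}\label{eq:e4}
|\det(\widehat R^*X\widehat Y)|\gtrsim\|\wedge^tX\|,\qquad X\in\mathcal{D}.
\end{equation}
Taking for $X$ the diagonal projector onto an index set $\cI$ of size $t$, we see that $\widehat R_{\cI}$ and $\widehat Y_{\cI}$ have inverses of norm $\lesssim1$. For $\by\in\mathbb{C}^t$ write
\[
\bx=F^kY\by,\qquad\bv=\widetilde Y\by,\qquad\widehat\bv=\widehat Y\by,\qquad\widehat\br=\Delta(\zeta)\widehat\bv .
\]
Then $\|((\lambda+\zeta)B-A)\bx\|\asymp\|K(\zeta)\bv\|\asymp\|\widehat\br\|$. For every $\cI$ of size $t$, with complement $\cI^c$, we have
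\begin{gather}
\|\by\|\asymp\|\bv\|\asymp\|\widehat\bv\|\asymp\|\widehat\bv_{\cI}\|,\label{eq:t1}\\
\|\widehat\br\|\lesssim\|\widehat\br_{\cI^c}\|\quad\mbox{if }\widehat R^*\widehat\br=0.\label{eq:t2}
\end{gather}

{\em Step 4: the residuals.}
Let $(\theta,\bx)$ be a Ritz pair with $\theta\in\Theta_i$, and use Step 3 with $\zeta=\theta-\lambda$. The Petrov--Galerkin condition says that $\widehat R^*\widehat\br=0$. We claim that
\begin{equation}\label{eq:rv}
\|\widehat\br\|\asymp b_i\|\bv\|.
\end{equation}
If $b_i=0$, then $\zeta=0$ and $\Delta(0)$ has fewer than $t$ nonzero entries. Choosing $\cI$ to contain their positions, we get $\widehat\br=0$ from (\ref{eq:t2}). If $b_i>0$, then $t+i\le n$, and we take $\cI=\{i,\ldots,t+i-1\}$. Since $|\zeta|^{d_i}\asymp b_i$, the diagonal entries of $\Delta(\zeta)$ have moduli $\gtrsim b_i$ on $\cI$ and $\lesssim b_i$ on $\cI^c$. By (\ref{eq:t1}) and (\ref{eq:t2}),
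\[
b_i\|\bv\|\lesssim b_i\|\widehat\bv_{\cI}\|\lesssim\|\widehat\br\|\lesssim\|\widehat\br_{\cI^c}\|\lesssim b_i\|\bv\|.
\]
This proves (\ref{eq:rv}).

Next we show that $\|\bv\|\asymp1$. Put $\ba=(\Delta(1)-\Delta(\zeta))\widehat\bv$. Only the first $g$ entries of $\ba$ can be nonzero. Hence $\ba=\Delta(1)\ba$ and $\|\ba\|\le2\|P\bv\|+2\|E_2\|\|\bv\|$. From $\widehat R^*\widehat\br=0$ we get the linear system
\[
(\widehat R^*\Delta(1)\widehat Y)\,\by=\widehat R^*\Delta(1)\,\ba .
\]
Let $\widehat Y^{[j]}$ be $\widehat Y$ with its $j$th column replaced by $\ba$, so that $\|\wedge^t\widehat Y^{[j]}\|\lesssim\|\ba\|$. Note that $\|\wedge^t\Delta(1)\|\ge\Pi>0$. Cramer's rule and (\ref{eq:e4}) give
\[
|y_j|=\frac{|\det(\widehat R^*\Delta(1)\widehat Y^{[j]})|}{|\det(\widehat R^*\Delta(1)\widehat Y)|}
\lesssim\frac{\|\wedge^t\Delta(1)\|\,\|\ba\|}{\|\wedge^t\Delta(1)\|}=\|\ba\| .
\]
As $E_2$ is negligible, it follows that $\|\bv\|\lesssim\|P\bv\|$. By (\ref{eq:near}) and (\ref{eq:rv}), the vector $(S^{-1}\bx-P\bv)/\|\bv\|$ is negligible. Thus $1=\|\bx\|\asymp\|P\bv\|\asymp\|\bv\|$, and (\ref{eq:rv}) becomes $\|A\bx-\theta B\bx\|\asymp b_i\asymp\eta_i$.

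{\em Step 5: the Ritz vectors.}
Since $\lambda B-A$ is a fixed matrix with kernel $\cE$, we have
\begin{equation}\label{eq:dist}
\dist(\bx,\cE)\asymp\|(\lambda B-A)\bx\|\qquad\mbox{for all }\bx\in\mathbb{C}^n .
\end{equation}
For the pair in Step 4, the identity $(\lambda B-A)\bx=(\theta B-A)\bx-\zeta B\bx$ gives $\dist(\bx,\cE)\lesssim b_i+|\zeta|\lesssim|\zeta|$. Multiplying the identity by $R^*$ gives $\dist(\bx,\cE)\gtrsim|\zeta|\,\|R^*B\bx\|$.

Since $TBSP=P$, the vector $R^*B\bx=\widetilde R^*(TBS)S^{-1}\bx$ differs negligibly from $\widetilde R^*P\bv$. Now $P\bv\in{\rm span}\{Z\}$ because $g\le t$, and $\|(\widetilde R^*Z)^{-1}\|\lesssim1$ by (\ref{eq:e3}). Hence $\|R^*B\bx\|\gtrsim1$ and $\dist(\bx,\cE)\asymp|\zeta|$. This completes (b).

{\em Step 6: the principal angles.}
Let $i$ be resolved, and use Step 3 with $\zeta=0$, so that $E_1=E_2=0$. By (\ref{eq:dist}), $\dist(\bx,\cE)\asymp\|\widehat\br\|$.

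The conditions $\widehat v_j=0$ for $g<j<t+i$ define a subspace of $\cU_k$ of dimension at least $g-i+1$. On it we have $\|\widehat\br\|\le b_i\|\bv\|$. Also $\|\bv\|\lesssim\|P\bv\|$, by (\ref{eq:t1}) with $\cI=\{1,\ldots,t\}$. Then (\ref{eq:near}) gives $\|\bv\|\lesssim\|\bx\|$, and (\ref{eq:angles}) gives $\gamma_i\lesssim b_i$.

For the converse we may assume that $b_i>0$, so that $t+i\le n$. Every subspace of $\cU_k$ of dimension $g-i+1$ contains a unit vector $\bx$ with $\widehat v_j=0$ for $i<j\le g$. With $\cI=\{i+1,\ldots,t+i\}$ we get $\|\widehat\br\|\ge b_i\|\widehat\bv_{\cI}\|\gtrsim b_i\|\bv\|$. By (\ref{eq:near}),
\[
1\lesssim\|\bv\|+k^{2n}\|\widehat\br\|\lesssim(b_i^{-1}+k^{2n})\|\widehat\br\|\lesssim b_i^{-1}\dist(\bx,\cE).
\]
So $\gamma_i\gtrsim b_i$, which proves (a).

All the statements now hold with $C=L^a$, for one fixed $a\ge1$. We take $c=ac'$ and $\omega(C)=(t+3+\binom nt)\omega_0(C^{1/a})$ for $C\ge2^a$. For smaller $C$ we take $\omega(C)=1$.
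\end{proof}

Part (a) with $i=1$ replaces the upper bound in \cite[Theorem 4.2]{Yin} by the exact order, whatever the Jordan structure outside $\Gamma$. Parts (b)--(d) describe what the algorithm computes. At a defective eigenvalue the Ritz values and Ritz vectors converge only like a $d_i$th root, but the residuals keep the full rate. When all indices are resolved, the mean of the cluster also avoids the root.

Under (A3), the theorem holds along almost every run of the algorithm.

\begin{corollary}\label{cor:as}
Under the hypotheses of Theorem \ref{thm:main} and {\rm (A3)}, there is a constant $b$ such that, almost surely, statements {\rm (a)--(d)} hold with $C=k^b$ for all large $k$. In particular, almost surely, for every resolved $i$ and all Ritz pairs $(\theta_k,\bx_k)$ taken from $\Theta_i$ at step $k$,
\[
\lim_{k\to\infty}|\theta_k-\lambda|^{d_i/k}=\lim_{k\to\infty}\|A\bx_k-\theta_kB\bx_k\|^{1/k}=\frac{\phi_{t+i}}{|f(\lambda)|}.
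\]
Almost surely, the $m$ Ritz values nearest to $\lambda$ exist and converge to it geometrically if and only if $\phi_{t+1}<|f(\lambda)|$.
\end{corollary}
\begin{proof}
Take $b=2/\alpha$. For large $k$ we have $k^b\le e^{ck}$, and the failure probability is $O(k^{-2})$. The Borel--Cantelli lemma gives the first assertion. The others follow from (b) and (c).
\end{proof}

\subsection{The number of iterations}
When $t>s$, spurious Ritz values may fall inside $\Gamma$. The lower bounds in Theorem \ref{thm:main} show that they are unlikely to pass the test (\ref{eq:test}). They also tell us when the algorithm stops.

\begin{theorem}\label{thm:stop}
Assume {\rm (A1)--(A3)}. Let $\Gamma$ be a simple closed curve that passes through no eigenvalue and encloses $s\ge1$ eigenvalues. Let $\phi_*$ be the least value of $|f|$ at these eigenvalues, and suppose that $0<\phi_{t+1}<\phi_*$. Put $\rho=\phi_{t+1}/\phi_*$ and
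\[
k_\epsilon=\frac{\log(1/\epsilon)+\kappa_{t+1}\log\log(1/\epsilon)}{\log(1/\rho)} .
\]
For every $\delta>0$ there is an $h$ such that, for all sufficiently small $\epsilon$, the following holds with probability at least $1-\delta$. Algorithm \ref{alg} stops at a step $k$ with $|k-k_\epsilon|\le h$. For each eigenvalue $\lambda$ inside $\Gamma$, of algebraic multiplicity $m$, it returns the $m$ Ritz pairs whose Ritz values are nearest to $\lambda$, and it returns no other pair.
\end{theorem}
\begin{proof}
Call the pairs described in the statement {\em genuine}, and put $\eta(k)=k^{\kappa_{t+1}}\rho^k$. Every eigenvalue inside $\Gamma$ has $|f(\lambda)|>\phi_{t+1}$, and hence $g\le m\le t$. So Theorem \ref{thm:main} applies to it, including part (d).

By regularity, $\|A\bx\|+\|B\bx\|$ lies between two positive constants on the unit sphere. By Theorem \ref{thm:W}, if $\theta$ is inside $\Gamma$ and at distance at least $1/C$ from the eigenvalues inside $\Gamma$, then $\|(\theta B-A)^{-1}\|=O(C^n)$. Apply Theorem \ref{thm:main} with $C=L^{1/(n+1)}$ to each eigenvalue inside $\Gamma$. We obtain positive constants $c_1,c_2,\alpha_1$ such that, for large $k$ and $1\le L\le e^{c_1k}$, the following event $\Omega(k,L)$ has probability at least $1-c_2L^{-\alpha_1}$:
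\begin{itemize}
\item there are $s$ genuine pairs, their Ritz values are inside $\Gamma$, and their largest value of ${\rm res}$ lies in $[\eta(k)/L,\,L\eta(k)]$;
\item every other Ritz pair with $\theta$ inside $\Gamma$ has ${\rm res}\ge1/L$.
\end{itemize}
Direct substitution shows that, uniformly for $x$ in bounded sets,
\begin{equation}\label{eq:keps}
\lim_{\epsilon\to0}\eta(k_\epsilon+x)/\epsilon=\rho^x(\log(1/\rho))^{-\kappa_{t+1}} .
\end{equation}
Take $k_1$ so large that, for $k\ge k_1$, the bound for $\Omega(k,L)$ holds, $\eta(k)\le1$, and $\eta(k+1)\le\sqrt\rho\,\eta(k)$. Take $h$ large, and then $\epsilon$ small. We consider three ranges of $k$. The constants in $O(\cdot)$ below do not depend on $k_1$, $h$ or $\epsilon$.

{\em The range $k<k_1$.}
Fix $\lambda$ inside $\Gamma$. Since $\phi_{t+1}>0$, at least $t+1$ vectors of the Jordan basis of $J$ belong to eigenvalues at which $f\neq0$. Order their blocks with those of $\lambda$ last, and take the first $t$ vectors. They span a $J$-invariant subspace on which $f(J)$ is invertible and $\lambda$ has multiplicity less than $m$. The corresponding principal minor of $T(zB-A)F^kS$ therefore vanishes at $\lambda$ to order less than $m$. So $\cK_j\ne0$ for some $j<m$.

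By Lemma \ref{lem:rand}, almost surely $\lambda$ occurs fewer than $m$ times as a Ritz value. Hence fewer than $s$ Ritz values inside $\Gamma$ are exact eigenvalues. At each of the others, $\sigma_n(\theta B-A)>0$. Thus the probability of stopping in this range tends to $0$ with $\epsilon$.

{\em The range $k_1\le k<k_\epsilon-h$.}
Take $L=\min(e^{c_1k},\eta(k)/\epsilon)$, which is at least $1$ by (\ref{eq:keps}). Then $\epsilon\le\eta(k)/L\le1/L$, so on $\Omega(k,L)$ at most $s-1$ pairs are accepted. By (\ref{eq:keps}) and the geometric decay of $\eta(k)$, the probability of stopping in this range is at most
\[
c_2\sum_{k\ge k_1}e^{-\alpha_1c_1k}+c_2\sum_{k_1\le k<k_\epsilon-h}\Big(\frac{\epsilon}{\eta(k)}\Big)^{\alpha_1}
=O(e^{-\alpha_1c_1k_1}+\rho^{\alpha_1h}).
\]

{\em The range $|k-k_\epsilon|\le h$.}
Take $L=\rho^{-h/2}$. All the events $\Omega(k,L)$ in this range hold, except with probability $O(h\rho^{\alpha_1h/2})$. On these events only genuine pairs can be accepted, because $\epsilon\le1/L$. At the last integer of the range, (\ref{eq:keps}) gives $L\eta(k)=O(\rho^{h/2})\epsilon<\epsilon$, so all genuine pairs are accepted.

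Choosing $k_1$ and $h$ large, and then $\epsilon$ small, makes the total failure probability less than $\delta$.
\end{proof}

\section{An example and a comparison}

\subsection{Two rates at one eigenvalue}
Let $\Gamma$ be the unit circle. The trapezoidal rule whose nodes are the $q$th roots of unity, $q\ge2$, gives $f(z)=1/(1-z^q)$. Write $J_d(\mu)$ for a Jordan block, and take
\[
A={\rm diag}(J_2(0),J_1(0),J_2(2),J_1(3)),\qquad B=I,\qquad t=4 .
\]
Then $s=3$. With $a=1/(2^q-1)$ and $b=1/(3^q-1)$, the pairs $(\phi_j,\kappa_j)$ are
\[
(1,0),\ (1,0),\ (1,0),\ (a,1),\ (a,-1),\ (b,0).
\]
The wanted eigenvalue $0$ is not simple, an eigenvalue outside $\Gamma$ is defective, and $\phi_t=\phi_{t+1}$. So neither \cite[Theorem 4.2]{Yin} nor \cite[Theorem 2]{Shao} applies.

Here $\eta_1=a^k/k$ and $\eta_2=b^k$. By Theorem \ref{thm:main}, two Ritz values have errors of exact order $(a^k/k)^{1/2}$ and residuals of exact order $a^k/k$. A third has error and residual of exact order $b^k$. The fourth is bounded away from $0$ in probability. Note that the unwanted Jordan block contributes the factor $1/k$, and so it speeds up the convergence.

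\subsection{Comparison with two-sided FEAST}
The two-sided method of \cite{KPT} filters the left subspace as well. Starting from $Y$ and $R$, it uses at step $k$ the left subspace ${\rm span}\{(F_{\rm L}^*)^kR\}$, where $F_{\rm L}=\sum_jw_jB(z_jB-A)^{-1}$. We have
\[
F_{\rm L}(zB-A)=\sum_jw_j\big(B+(z-z_j)B(z_jB-A)^{-1}B\big)=(zB-A)F .
\]
Hence its projected pencil is equivalent to $R^*(zB-A)F^{2k}Y$. Its Ritz values at step $k$ are therefore those of RFEAST at step $2k$, with $R_{2k}=R$. Under the same hypotheses, the statements on Ritz values in Theorem \ref{thm:main} and Corollary \ref{cor:as} hold for the two-sided method with $k$ replaced by $2k$.

\section{Conclusions}
Under (A1) and (A2), we have found the exact orders of convergence of RFEAST at each resolved Jordan block of an eigenvalue of geometric multiplicity at most $t$. The $i$th largest block is governed by $\sigma_{t+i}(F^k)$. Under the further hypotheses of Theorem \ref{thm:stop}, the residual test selects the right pairs with high probability, at a step that is known up to a term bounded in probability. The analysis is asymptotic in $k$ and assumes exact linear solves. It does not address the size of the constants or the effect of rounding errors.

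\end{document}
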